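# Does the Robustness of Decentralized Self-Supervised Learning Need Spectral Theory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) tolerates large differences between the datasets of different data sources. The main theorem of Wang, Zhang, Li, Tian and Tedrake (2023) explains this in a linear model: both local and global training represent the data-generating directions up to an error $O(d^{-4/5})$, with at most one direction excepted at each source. We give a short elementary proof of the full theorem. Swapping one row of a minimizer shows that its kernel carries almost no signal. One signed sum of the samples then isolates each direction. The same argument treats the local and global objectives, and it uses no covariance matrix, eigenvalue or perturbation theorem. We also show that the local rate is sharp for sample sizes of order $d$ and fails for sample sizes $o(d)$.

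## 1 Introduction

Unlabeled data are often held by many sources whose distributions differ. Training on them with little communication is easiest when each source, working alone, learns nearly the features that all sources would learn together. Wang et al. (2023) observed that decentralized SSL (Dec-SSL) behaves this way, and supported the observation with a theorem about a linear model adapted from Liu et al. (2022).

Their argument is spectral. It computes an expected covariance matrix, applies matrix concentration and Weyl's inequality, identifies the minimizers by the Eckart–Young–Mirsky theorem, and repeats the estimates for the pooled data. Two of its steps do not hold as printed. Later papers state similar bounds for variants of the model (Chen et al., 2024; 2026a; 2026b), but we know of no complete proof of the original statement. These works are discussed in §A. We ask:

> *Can the robustness of Dec-SSL be read directly from its loss function?*

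It can. The proof needs only a completed square, the Cauchy–Schwarz inequality, a net on the sphere, and one scalar tail bound.

**Contributions.** (i) We prove the theorem in three short steps, with the original rate, for all minimizers, and with failure probability at most $e^{-d^{1/10}}$. The whole proof is in §B.1. (ii) We show that the local claim requires $\Omega(d)$ samples per source, so our proof covers every sample size at which the theorem is true. (iii) We show that each source also learns the excepted direction, with a weaker error bound.

## 2 Preliminaries and Overview

We use the model of Wang et al. (2023, §3.2 and §E.1). The dimension $d$ is large, and
$$K=\Theta(d^{1/20}),\qquad \tau=d^{1/5},\qquad \mu=d^{-1/5},\qquad m\ge 2K .$$
There are $K$ sources, with datasets $D_1,\dots,D_K\subset\mathbb R^d$ of equal size. The pooled dataset is $D$.

**Decentralized SSL.** A matrix $w\in\mathbb R^{m\times d}$ embeds $x$ as $wx$. The local objective of source $k$ is
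$$\mathcal L_k(w)=-\frac1{|D_k|}\sum_{x\in D_k}\mathbb E_{\xi,\xi'}\big\langle w(x+\xi),\,w(x+\xi')\big\rangle+\frac12\|w^\top w\|_F^2, \tag{1}$$
where the augmentations $\xi,\xi'\sim\mathcal N(0,I)$ are independent. The global objective is
$$\sum_{k\in[K]}\frac{|D_k|}{|D|}\,\mathcal L_k(w). \tag{2}$$

**Data heterogeneity.** Each sample is $x=s+\mu z$, with a *signal* $s$ and noise $z\sim\mathcal N(0,I)$. Source $k$ has two kinds of samples.

- *Frequent* samples, from classes $2k-1$ and $2k$, have
$$s=\pm e_k-\tau\sum_{\ell\in[K]\setminus\{k\}}q_\ell\, e_\ell ,$$
where the *coins* $q_\ell$ are uniform on $\{0,1\}$. The two signs occur equally often, $\mathrm{poly}(d)$ times each.
- *Rare* samples, from classes $2\ell-1$ with $\ell\in[K]\setminus\{k\}$, have $s=e_\ell$. There are $O(d^{1/5})$ of them in total.

All coins and noise vectors are independent and are drawn afresh for each sample.

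### 2.1 Overview of this study

**Conventions.** Here $\mathrm{poly}(d)$ means growth at least linear in $d$. Wang et al. use it in this sense when they deduce that rare samples form an $O(d^{-4/5})$ fraction of the data. We need no upper bound on the sample size. For large $d$, at least two thirds of the samples at each source are frequent.

**Questions of interest.** Section 3 explains why minimizers of (1) and (2) must nearly contain the directions $e_i$ in their row spaces. Section 4 asks whether fewer samples would suffice, and what happens to $e_k$ at source $k$.

## 3 Robustness Follows from One Row Swap and One Signed Sum

**Definition 1** (Representability; Wang et al., 2023). The representability of $e_i$ under $w$ is $r_i=\|\Pi e_i\|^2$, where $\Pi$ is the orthogonal projection onto the row space of $w$.

**Theorem 1** (Local and global representability; Wang et al., 2023). *For large $d$, with probability at least $1-e^{-d^{1/10}}$, the following hold simultaneously. For every $k\in[K]$, the representabilities $r_i^k$ of every minimizer of (1) satisfy*
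$$1-O(d^{-4/5})\le r_i^k\le 1\qquad\text{for all } i\in[K]\setminus\{k\}.$$
*The representabilities $\bar r_i$ of every minimizer of (2) satisfy*
$$1-O(d^{-4/5})\le \bar r_i\le 1\qquad\text{for all } i\in[K].$$

In both cases the proof gives the explicit bound $1-r_i\le 2028\,d^{-4/5}(1+d/n)$, where $n$ is the number of samples in the objective.

**Intuition & implication.** The quantity $1-r_i$ is the squared length of the projection of $e_i$ onto $\ker w$, so we study the kernel. The signal occupies $K$ coordinates and $w$ has more than $K$ rows. After a rotation, one row therefore sees only noise. If a kernel direction responded to the data more strongly than noise can, it would be a better choice for that row. So the signal along every kernel direction is at most of the order of the noise level $\mu$.

Next, average the signals with signs given by their $i$-th coins. The other coordinates cancel, leaving approximately $\frac\tau2e_i$. Hence every unit kernel vector has $i$-th coordinate $O(\mu/\tau)$, and $(\mu/\tau)^2=d^{-4/5}$. Heterogeneity enters only through the number of samples that have an $i$-th coin, which is why one proof serves both objectives. The details are in §B.1.

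## 4 Extensions

Theorem 1 does not depend on the two results below. They are proved in §B.2.

### 4.1 A linear sample size is necessary

**Proposition 1.** *Suppose instead that source $k$ has $n\le d/16$ samples. For large $d$, with probability at least $1-e^{-d^{1/10}}$, every minimizer of (1) satisfies*
$$1-r_i^k\ \ge\ \big(1+4d^{-1/10}\sqrt n\big)^{-2}\qquad\text{for all } i\in[K].$$

If $n=o(d)$, then $d^{4/5}(1-r_i^k)\to\infty$, so the local claim of Theorem 1 fails. If $n$ is about $d/16$, then $1-r_i^k=\Theta(d^{-4/5})$ for $i\in[K]\setminus\{k\}$, so its exponent is sharp.

### 4.2 The excepted direction is also learned

**Proposition 2.** *In the setting of Theorem 1, for large $d$ and with probability at least $1-e^{-d^{1/10}}$, every minimizer of every local objective satisfies $r_k^k\ge 1-O(d^{-2/5})$.*

Thus local and global representability agree asymptotically in all $K$ signal directions.

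## 5 Conclusion

The robustness theorem for linear Dec-SSL rests on two facts: the embedding has a spare row, and each direction in question carries its own independent coin in a constant fraction of the samples. Using these facts directly gives a complete proof, with the sharp local rate, without spectral theory.

## References

- P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.
- X. Chen, N. Yang, S. Wang and D. Yuan. Understanding the robustness of distributed self-supervised learning frameworks against non-IID data. *ICLR*, 2026a. arXiv:2607.02447.
- X. Chen, S. Wang, N. Yang and D. Yuan. Rethinking masking policies for federated masked image modeling under data heterogeneity. arXiv:2612.12804, 2026b.
- Y. Chen, H. Vikalo and C. Wang. Fed-QSSL: A framework for personalized federated learning under bitwidth and data heterogeneity. *AAAI*, 2024. arXiv:2312.13380.
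- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40(3):607–620, 1993.
- H. Liu, J. Z. HaoChen, A. Gaidon and T. Ma. Self-supervised learning is more robust to dataset imbalance. *ICLR*, 2022. arXiv:2110.05025.
- Y. Luo, R. Han and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra Appl.*, 2021. arXiv:2008.01312.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Wang, K. Zhang, Y. Li, Y. Tian and R. Tedrake. Does learning from decentralized non-IID unlabeled data benefit from self supervision? *ICLR*, 2023. arXiv:2210.10947.

## A Detailed Related Work

**Linear models of SSL.** Liu et al. (2022, Theorem 3.1) introduced the three-class centralized model and bounded the error in its one high-variance direction by $O(d^{-1/5})$. The decentralized model, Definition 1 and the statement of Theorem 1 are due to Wang et al. (2023). Chen et al. (2024) state a version for inexact minimizers, motivated by quantization. Chen et al. (2026a; 2026b) treat network topology and masked objectives. For the loss (1), in a slightly different data model, Theorem 4.3 of Chen et al. (2026a) states the weaker error $O(d^{-3/5})$.

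**The original argument.** Let $X_k$ be the empirical second-moment matrix of $D_k$. There are two problems in §E.1 of Wang et al. (2023).

First, $\mathbb EX_k$ is taken to be diagonal. The coins have mean $1/2$, so for distinct $i,\ell\in[K]\setminus\{k\}$ its $(i,\ell)$ entry is $p\tau^2/4$, where $p$ is the fraction of frequent samples. Its top eigenvalue therefore has order $K\tau^2$. The ratio $e_i^\top X_ke_i/\lambda_1(X_k)$, which that argument needs to be close to $1$, has order $1/K$.

Second, the concluding inequality bounds $\sum_{j=1}^d\langle e_i,v_j\rangle^2$ over a full eigenbasis. This sum always equals $1$, whereas $r_i^k$ involves only the leading $m$ eigenvectors. Our proof shows that the theorem is nevertheless correct.

**Low-rank perturbation.** Write the data matrix as signal plus noise, $S+\mu Z$. The closest general result is the projection error bound of Luo et al. (2021, Theorem 2). Combined with the Eckart–Young–Mirsky theorem, it yields our inequality (5), so that inequality is not new. Their subspace bound (Theorem 5) does not give Theorem 1. It divides by the $K$-th singular value of $S$, which at source $k$ is at most $\|Se_k\|\le\sqrt n$, and so gives an error no better than $O(d^{-2/5})$. A spectral proof thus also needs an estimate that separates the strong directions from the weak one.

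**Our focus.** We obtain (5) directly from the loss, without characterizing the minimizers, and we replace the spectral analysis of the signal by the identity (6). The individual devices have classical precedents. The dimension count in Step 1 is the one behind the Courant–Fischer theorem. Trading a used direction for an unused one is familiar from Baldi and Hornik (1989). The signed sum is an empirical degree-one Fourier coefficient, as in Linial et al. (1993). The net bound in Step 3 is standard (Vershynin, 2018, §4.4).

## B Theoretical Analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. If the entries of $\zeta$ are independent uniform signs or independent standard Gaussians, then for every fixed vector $c$ and every $\theta\ge0$,
$$\mathbb P\big(|\langle c,\zeta\rangle|>\theta\|c\|\big)\le 2e^{-\theta^2/2}. \tag{3}$$
This is the usual Chernoff–Hoeffding bound, which follows from $\mathbb Ee^{\lambda\zeta_j}\le e^{\lambda^2/2}$ and Markov's inequality.

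### B.1 Deferred proof for §3

**Proof of Theorem 1.** The upper bounds hold because $\Pi$ is an orthogonal projection. For the lower bounds, fix $i\in[K]$ and a dataset, either $D_k$ with $k\ne i$ or $D$. Stack its $n$ samples as the rows of
$$A=S+\mu Z\in\mathbb R^{n\times d}.$$
Here $Z$ has independent standard Gaussian entries. The signal matrix $S$ has entries in $[-\tau,\tau]$ and vanishes outside its first $K$ columns. The augmentations are independent and centered, so in both cases the objective, in terms of the rows $w_a$ of $w$, is
$$-\frac1n\|Aw^\top\|_F^2+\frac12\|w^\top w\|_F^2=-\frac1n\sum_{a}\|Aw_a\|^2+\frac12\sum_{a,a'}\langle w_a,w_{a'}\rangle^2. \tag{4}$$
Let $w$ be any minimizer. We may assume $r_i<1$. Let $u$ be the projection of $e_i$ onto $\ker w$, normalized to unit length. Then $u_i=\sqrt{1-r_i}$.

**Step 1: swap one row.** Since $m>K$, some unit vector in $\mathbb R^m$ is orthogonal to the first $K$ columns of $w$. Make it the last row of an orthogonal matrix $U$ and replace $w$ by $Uw$. This changes neither the loss nor the kernel. The last row $b$ of $w$ now vanishes in its first $K$ coordinates, so $Ab=\mu Zb$.

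Put $\eta=\mu\|Z\|/\sqrt n$ and $t=\|Au\|/\sqrt n$. The terms of (4) that involve the last row add up to
$$-\frac1n\|Ab\|^2+\frac12\|b\|^4+\sum_{a<m}\langle w_a,b\rangle^2\ \ge\ -\eta^2\|b\|^2+\frac12\|b\|^4\ \ge\ -\frac{\eta^4}2 .$$
If we replace $b$ by $tu$, which is orthogonal to the other rows, they add up to $-t^4/2$. Minimality forces $t\le\eta$, that is, $\|Au\|\le\mu\|Z\|$. Hence
$$\|Su\|\le\|Au\|+\mu\|Zu\|\le 2\mu\|Z\|. \tag{5}$$

**Step 2: take one signed sum.** Let $J$ index the frequent samples of the dataset that come from sources other than $i$, and let $N=|J|$. In both cases $N\ge\frac23\cdot\frac{K-1}{K}\,n\ge n/3$. For $j\in J$ we have $S_{ji}=-\tau q_{ji}$, where $q_{ji}$ is the $i$-th coin of sample $j$.

Set $\varepsilon_j=1-2q_{ji}\in\{\pm1\}$ for $j\in J$, and $\varepsilon_j=0$ otherwise. Then $\varepsilon_jS_{ji}=\frac\tau2(1-\varepsilon_j)$ for $j\in J$, so
$$S^\top\varepsilon=\frac{\tau N}{2}\,e_i+\tau h,\qquad\text{where}\quad h_i=-\frac12\sum_{j\in J}\varepsilon_j,\quad h_\ell=\sum_{j\in J}\varepsilon_j\frac{S_{j\ell}}\tau\ \ (\ell\ne i). \tag{6}$$
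Taking the inner product with $u$ and applying Cauchy–Schwarz gives $\frac{\tau N}2u_i\le\sqrt N\,\|Su\|+\tau\|h\|$. By (5),
$$\sqrt{1-r_i}\ \le\ \frac{4\mu\|Z\|}{\tau\sqrt N}+\frac{2\|h\|}{N}. \tag{7}$$
The right side does not depend on $w$.

**Step 3: bound $h$ and $Z$.** Only the first $K$ coordinates of $h$ can be nonzero. Condition on all coins outside column $i$. Each of these coordinates is then a sum of $N$ independent uniform signs with fixed coefficients in $[-1,1]$. By (3) with $\theta=d^{1/10}/\sqrt K$,
$$\|h\|\le d^{1/10}\sqrt N\quad\text{except with probability at most } 2Ke^{-d^{1/5}/(2K)}. \tag{8}$$

By comparing volumes, the unit spheres of $\mathbb R^n$ and $\mathbb R^d$ have $\frac14$-nets with at most $9^n$ and $9^d$ points. Moving unit vectors $y$ and $x$ to their nearest net points changes $y^\top Zx$ by at most $\|Z\|/2$. So some pair of net points has $y^\top Zx\ge\|Z\|/2$. For each fixed pair, $y^\top Zx$ is standard Gaussian. By (3) with $\theta=3\sqrt{n+d}$,
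$$\|Z\|\le6\sqrt{n+d}\quad\text{except with probability at most } 2\cdot9^{n+d}e^{-9(n+d)/2}\le 2e^{-2d}. \tag{9}$$

Insert (8) and (9) into (7). Since $\mu/\tau=d^{-2/5}$ and $d^{1/10}\le d^{-2/5}\sqrt{n+d}$,
$$1-r_i\ \le\ 26^2\,d^{-4/5}\,\frac{n+d}{N}\ \le\ 2028\,d^{-4/5}\Big(1+\frac dn\Big)=O(d^{-4/5}).$$
There are $K+1$ datasets and $K^2$ choices of a dataset together with an index $i$. The total failure probability is therefore at most
$$2K^3e^{-d^{1/5}/(2K)}+2(K+1)e^{-2d}.$$
This is below $e^{-d^{1/10}}$ for large $d$, because $d^{1/5}/K=\Theta(d^{3/20})$. ∎

### B.2 Deferred proofs for §4

In both proofs, $A=S+\mu Z$ is the data matrix of $D_k$.

**Proof of Proposition 1.** We use Theorem II.13 of Davidson and Szarek (2001): if $G$ is a $p\times n$ standard Gaussian matrix with $p\ge n$, then with probability at least $1-2e^{-\theta^2/2}$, every $y$ satisfies $\|Gy\|\ge(\sqrt p-\sqrt n-\theta)\|y\|$.

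Let $G^\top$ consist of the last $d-K$ columns of $Z$, and take $\theta=\sqrt d/8$. For large $d$ we get $\|Gy\|\ge\frac12\sqrt d\,\|y\|$ for all $y$, except with probability at most $2e^{-d/128}$. By (3), all entries in the first $K$ columns of $\mu Z$ lie in $[-\tau,\tau]$, except with probability at most $2nKe^{-d^{4/5}/2}$. In that case $\|Ae_i\|\le2\tau\sqrt n$ for all $i\in[K]$. The two failure probabilities sum to less than $e^{-d^{1/10}}$ for large $d$.

Let $w$ be a minimizer, and let $P$ be the orthogonal projection onto the row space of $A$. Replacing $w$ by $wP$ preserves the first term of (4). It strictly decreases the second unless $Pw^\top wP=w^\top w$, because $M\mapsto PMP$ is an orthogonal projection for the Frobenius inner product. So this equality holds, which gives $w(I-P)=0$. Hence $\Pi e_i=A^\top y$ for some $y\in\mathbb R^n$.

Put $v=e_i-A^\top y$, so that $\|v\|^2=1-r_i^k$. The last $d-K$ coordinates of $v$ give $\|v\|\ge\mu\|Gy\|\ge\frac12\mu\sqrt d\,\|y\|$. Its $i$-th coordinate gives
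$$1=v_i+\langle Ae_i,y\rangle\le\|v\|+2\tau\sqrt n\,\|y\|\le\big(1+4d^{-1/10}\sqrt n\big)\|v\|.$$
Squaring and rearranging proves the claim. ∎

**Proof of Proposition 2.** Assume $r_k^k<1$, and let $u$ be the normalized projection of $e_k$ onto $\ker w$. Step 1 applies to every unit kernel vector, so (5) holds.

Let $J$ index the $N\ge2n/3$ frequent samples. Set $\varepsilon_j=S_{jk}=\pm1$ on $J$ and $\varepsilon_j=0$ elsewhere. These signs are fixed and sum to zero. Hence $S^\top\varepsilon=Ne_k+\tau h$, where
$$h_\ell=\frac12\sum_{j\in J}\varepsilon_j(1-2q_{j\ell})\qquad\text{for }\ell\in[K]\setminus\{k\},$$
and the other coordinates of $h$ vanish. By (3), this $h$ also satisfies (8). Taking the inner product with $u$ and using (5), (8) and (9),
$$\sqrt{1-r_k^k}\ \le\ \frac{2\mu\|Z\|+\tau d^{1/10}}{\sqrt N}=O(d^{-1/5}).$$
A union bound over $k$, as in Step 3, gives the stated probability. ∎
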